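# The Optimal Number of Equivalence Queries for Learning Counting Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Homer and Chen learn disjunctions of integer-weighted counting functions with a prime modulus using $n+1$ equivalence queries. We determine the optimal number of queries for an arbitrary modulus $N$. Suppose that $N$ has $\alpha$ prime factors counted with multiplicity, of which $\omega$ are distinct. Over $Z^n$ or $Z_N^n$, for all $n\ge 2\log N$, the optimum is exactly $(n-1)\alpha+\omega+1$, and a polynomial time algorithm attains it. This is below the previous upper bound $n\alpha+1$ whenever $N$ is not squarefree. Over $Z_q^n$ we determine the optimum within a factor $1+o(1)$ as $n\to\infty$, uniformly in $q$ and $N$, and show that $2^{o(n/\log n)}$ membership queries do not change this asymptotic value. It follows that the mistake bound of Helmbold, Sloan and Warmuth for integer lattices is asymptotically optimal, including its leading constant.

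## 1 Introduction

A counting function tests whether a weighted sum of its inputs differs from a given residue modulo $N$. The main theorem of Homer and Chen [HC] states that, for prime $N$, disjunctions of such functions over $Z_q^n$ or $Z^n$ are learnable in polynomial time with $n+1$ equivalence queries. Their algorithm, which they credit to ideas of Schapire and of Helmbold, Sloan and Warmuth [HSW], is a *closure algorithm*: it always proposes the smallest solution set that contains the solutions seen so far. They asked about composite moduli, and about whether membership queries can replace a substantial part of the equivalence queries.

Write $N=\prod_p p^{k_p}$, let $\alpha=\sum_p k_p$, and let $\omega$ be the number of distinct primes dividing $N$. Bshouty, Chen, Decatur and Homer [BCDH] showed that $n\alpha+1$ equivalence queries suffice for every $N$. Their lower bound has, in essence, the logarithm of each exponent $k_p$ in place of $k_p$. For $N=2^k$ this leaves a gap between roughly $n\log k$ and $nk+1$. When the entries of the examples are bounded by $K$ in absolute value, the algorithm of [HSW] learns any integer lattice with at most $n+n\log(K\sqrt n)$ mistakes. The lower bound in [HSW] comes from the VC dimension and is smaller by a factor of about $\log\log K$. Other work changes the class of targets. Chen [Ch] and Bertoni, Cesa-Bianchi and Fiorino [BCF] treat conjunctions with a fixed prime modulus, and González, Hermo and Lin [GHL] treat unions of intersecting cosets in one dimension.

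Our first result is that the closure algorithm is not optimal when $N$ has a repeated prime factor. We give a polynomial time algorithm that, for $n\ge 2(\max_p k_p-1)$, uses at most
$$(n-1)\alpha+\omega+1$$
equivalence queries. We also prove that, over $Z_N^n$ or $Z^n$, this many queries are necessary for every $n$ and $N$, whatever the hypotheses and the running time. For prime $N$ the formula gives $n+1$. Thus the saving over [BCDH] is the additive term $\alpha-\omega$, and no larger saving is possible. A second algorithm is nearly optimal in all dimensions. For $n=2$ and $N=2^k$, for example, it reduces $2k+1$ queries to $k+\lfloor\log(k+1)\rfloor+1$.

We next answer the question about membership queries in the negative. Over $Z_p^n$ with prime modulus $p$, a budget of $M\le p^n$ membership queries saves $\log_p M$ equivalence queries, up to a small additive constant.

Finally we consider domains $Z_q^n$ in which $q$ may be much smaller than $N$, such as the Boolean cube. We show that the optimum is
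$$(1+o(1))\,n\,\rho_N\bigl(\log((q-1)\sqrt n)\bigr),$$
where $\rho_N$ is an explicit piecewise linear function determined by the prime factors of $N$. The upper bound refines the volume argument of [HSW]. The lower bound combines an adversary argument with Lindström's coin-weighing construction [Lin] and Minkowski's second theorem. It closes the gap in [HSW] as the dimension grows.

## 2 Preliminaries

Logarithms without a subscript have base 2. Let $Z_q=\{0,\dots,q-1\}$ for $q\ge2$. The domain is $X^n$, where $X$ is $Z_q$ or the set $Z$ of integers. For $N\ge2$, $b\in Z_N$ and $\vec a\in Z^n$, the *counting function* $C_{N,b,\vec a}(x)$ equals 0 if $\vec a\cdot x\equiv b\pmod N$, and equals 1 otherwise. It is a *modulo function* if $b=0$. Our targets are the disjunctions $F$ of counting functions with modulus $N$. A *zero* of $F$ is an example $x$ with $F(x)=0$.

The learner is given $N$ and its factorization. Let $\tau$ be the number of divisors of $N$. List the prime factors of $N$ with multiplicity as $p_1\le\dots\le p_\alpha$, and put $N_j=p_1\cdots p_j$, with $N_0=1$. For any positive integer $m$, let $\alpha(m)$ be its number of prime factors with multiplicity. The *length* of a finite abelian group $A$ is $\ell(A)=\alpha(|A|)$. Its *exponent* $\exp A$ is the least $m\ge1$ with $mA=0$.

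Let $G$ be the additive group $Z_N^n$. A target depends only on the residue of its input in $G$.

**Lemma 2.1.** *The zero sets in $G$ of the targets are the empty set and the cosets of subgroups. Given $x_0$ and generators of a subgroup $H$, one can find in polynomial time a disjunction of at most $n$ counting functions, with weights in $Z_N$, whose zero set is $x_0+H$.*

**Proof.** The solution set of a system of linear congruences is empty or a coset, and $C_{N,1,\vec 0}$ has no zeros. Conversely, the preimage of $H$ in $Z^n$ is a lattice containing $NZ^n$. Its Smith normal form, computable in polynomial time [KB], gives integer vectors $\vec a_i$ and divisors $d_i$ of $N$ such that this lattice is $\{x: d_i\mid \vec a_i\cdot x,\ 1\le i\le n\}$. Use the congruences $(N/d_i)\vec a_i\cdot x\equiv (N/d_i)\vec a_i\cdot x_0\pmod N$. $\square$

We use Angluin's model [A], with deterministic learners. An equivalence query proposes a hypothesis and is answered by "yes" or by a counterexample. A membership query asks for the value of the target at one example. As in [HC], a learner that has identified the target may stop without a confirming query.

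Let $E_M(N,X^n)$ be the least worst-case number of equivalence queries of a learner that asks at most $M$ membership queries, with no restriction on hypotheses or time. Write $E=E_0$.

Both kinds of bounds reduce to counting counterexamples. If a strategy that continues until "yes" never receives more than $L$ counterexamples, then $L$ queries suffice, since the hypothesis following the $L$-th counterexample must be correct. If an adversary can refute the first $L$ hypotheses of any learner while remaining consistent with a target, then $L$ queries are necessary, since it can treat the final output as one more hypothesis.

## 3 Counting Functions via Subgroups

We state the two main theorems and their corollaries first, and then give the proofs.

**Theorem A.** *Let $n\ge1$, $N\ge2$, and let $X$ be $Z$ or any $Z_q$. Disjunctions of integer-weighted counting functions with modulus $N$ over $X^n$ are learnable from equivalence queries alone*

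1. *with at most $\;n\alpha+1-\sum_{p\mid N}\min\{k_p-1,\,n/2\}\;$ queries, in time polynomial in $n$, $\log N$ and the length of the counterexamples;*
2. *with at most $\;(n-1)\alpha+\lfloor\log\tau\rfloor+1\;$ queries, in time polynomial in the same quantities and $\tau$.*

*The hypotheses in (1) are conjunctions of at most $\omega$ disjunctions, and those in (2) are majority votes of at most $\tau$ disjunctions. Each disjunction has at most $n$ counting functions with weights in $Z_N$. If $N$ is a prime power, every hypothesis is a single such disjunction.*

**Theorem B.** *Let $X=Z$, or $X=Z_q$ with $q\ge N$. For all $n\ge1$ and $N\ge2$,*
$$E(N,X^n)\ge (n-1)\alpha+\omega+1 .$$

**Corollary A.1.** *For every $N$, the class is learnable in polynomial time with at most $n\alpha+1-\max_{p\mid N}\min\{k_p-1,n/2\}$ equivalence queries, each of which is a single disjunction of at most $n$ counting functions.*

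**Corollary B.1.** *Let $X$ be as in Theorem B. If $n\ge2(\max_pk_p-1)$, and in particular if $n\ge 2\log N$, then*
$$E(N,X^n)=(n-1)\alpha+\omega+1,$$
*and this value is attained in polynomial time. For all other $n$, the optimum exceeds this value by at most $\lfloor\log\tau\rfloor-\omega$.*

**Proof of Theorem A.** Fix a disjunction representing the target. Both algorithms first propose the function "TRUE". If it is refuted, they obtain a zero $x_0$, and the zero set of the target in $G$ is $x_0+T$ for a subgroup $T$. From now on we subtract $x_0$ from all examples and reduce modulo $N$. A hypothesis is then described by its zero set $W\subseteq G$, and a counterexample lies in exactly one of $W$ and $T$. The analysis allows any such counterexample, so it applies to every $X$.

For $p\mid N$, let $S_p=(N/p)G$. This is the group of elements annihilated by $p$, and it has length $n$. The first algorithm guesses that $S_p\subseteq T$ until that guess is refuted. Its parameter $\Pi_0$ is a set of primes dividing $N$.

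**Learn-Coset($\Pi_0$):**

*Stage 0.* Propose "TRUE" and obtain $x_0$, or stop on "yes". Set $H=\{0\}$ and $\Pi=\Pi_0$.

*Stage $r\ge1$.* Propose the zero set $W=H\cup\bigcup_{p\in\Pi}(H+S_p)$. Stop on "yes". Otherwise let $x$ be the counterexample.

- If $x\notin W$, replace $H$ by $H+\langle x\rangle$. Call this a *growth step*.
- If $x\in W$, delete from $\Pi$ one prime $p$ with $x\in H+S_p$.

**End of Learn-Coset.**

Growth steps add only elements of $T$, so $H\subseteq T$ throughout. In a deletion step $x\notin T$, and hence $x\notin H$. The required prime therefore exists, and it satisfies $S_p\not\subseteq T$.

Let $D=\{p\in\Pi_0:S_p\subseteq T\}$. The primes in $D$ are never deleted. Put $S=\bigoplus_{p\in D}S_p$, and for a subgroup $A$ of $G$ define
$$\Phi(A)=\ell(A)-\tfrac12\,\ell(A\cap S).$$

**Claim 3.1.** *$\Phi$ is monotone under inclusion, and every growth step increases $\Phi(H)$ by at least 1.*

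**Proof of Claim 3.1.** For $H\subseteq H'$, let $a=\ell(H'/H)$ and $b=\ell((H'\cap S)/(H\cap S))$. The second quotient embeds in the first, so $b\le a$. Thus $\Phi(H')-\Phi(H)=a-b/2\ge0$.

In a growth step $a\ge1$, so the increase is at least 1 unless $a=b=1$. Suppose that $a=b=1$. We have $H'\cap S=\bigoplus_{p\in D}(H'\cap S_p)$, so for some $p\in D$ there is an element of $H'\cap S_p$ outside $H$. It generates $H'/H$, which has prime order. Hence $x\in H'\subseteq H+S_p\subseteq W$, which is impossible in a growth step. $\square$

There are therefore at most $\Phi(T)=\ell(T)-n|D|/2$ growth steps. If $p\in\Pi_0\setminus D$, then $(N/p)(G/T)\ne0$, so $p^{k_p}$ divides $|G/T|$. Consequently
$$\ell(T)\le n\alpha-\sum_{p\in\Pi_0\setminus D}k_p .$$
There are at most $|\Pi_0\setminus D|$ deletion steps. Including $x_0$, the number of counterexamples is at most
$$n\alpha+1-\sum_{p\in\Pi_0\setminus D}(k_p-1)-\frac{n|D|}2\;\le\; n\alpha+1-\sum_{p\in\Pi_0}\min\{k_p-1,n/2\}.\tag{3.1}$$
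Taking $\Pi_0=\{p:k_p\ge2\}$ gives the bound in (1). A union of zero sets is the zero set of a conjunction, so Lemma 2.1 gives the stated hypotheses and running time.

For (2), we apply the halving method (see [Lit]) to the unknown number $m^*=\exp(G/T)$ while enlarging $H$.

**Learn-Exponent:**

*Stage 0.* Propose "TRUE" and obtain $x_0$, or stop on "yes". Set $H=\{0\}$, and let $V$ be the set of divisors of $N$.

*Stage $r\ge1$.* Propose the zero set $W$ of all $x$ that lie in $H+mG$ for at least half of the $m\in V$. Stop on "yes". Otherwise let $x$ be the counterexample.

- If $x\in W$, delete from $V$ every $m$ with $x\in H+mG$.
- If $x\notin W$, replace $H$ by $H'=H+\langle x\rangle$, and delete from $V$ every $m$ that does not divide $\exp(G/H')$.

**End of Learn-Exponent.**

Again $H\subseteq T$ throughout. Thus $H+m^*G\subseteq T$ and $m^*\mid\exp(G/H)$, so $m^*$ is never deleted. Define the nonnegative integer
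$$U=\ell(G/H)-\alpha(\exp(G/H)).$$
Initially $U=(n-1)\alpha$.

**Claim 3.2.** *$U$ never increases. Every counterexample either decreases $U$ or removes at least half of $V$.*

**Proof of Claim 3.2.** This is immediate when $x\in W$. Suppose that $x\notin W$. Put $Q=G/H$, $m_0=\exp Q$ and $m_1=\exp(G/H')$. Then $m_1Q\subseteq H'/H$, and $m_1Q$ has exponent $m_0/m_1$. Therefore
$$\ell(H'/H)\ge\ell(m_1Q)\ge\alpha(m_0)-\alpha(m_1),$$
which says that $U$ does not increase. If $U$ is unchanged, then $H'/H=m_1Q$. In that case every surviving $m$ divides $m_1$ and satisfies $x\in H+m_1G\subseteq H+mG$. Since $x\notin W$, fewer than half of the members of $V$ have this property. $\square$

Thus at most $(n-1)\alpha+\lfloor\log\tau\rfloor$ counterexamples follow $x_0$. The hypotheses and exponents are computed by Smith normal forms. If $N$ is a prime power, the subgroups $H+mG$ form a chain, and $W$ is one of them. $\square$

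**Proof of Theorem B.** Every element of $G$ is the residue of an example, so we may work in $G$. We use Littlestone's mistake trees [Lit].

A *tree of depth $d$* for a family of sets is a complete binary tree of depth $d$, with points at its internal nodes and members of the family at its leaves. The set at a leaf must contain the points where the path to it turns right, and omit the points where it turns left. Given such a tree, an adversary refutes $d$ hypotheses: it returns the point at the current node and takes the branch that contradicts the hypothesis. The *depth* of a nonempty family is the largest depth of a tree for it. We use three elementary facts.

- **(T1)** If the members containing a point $y$ and the members omitting $y$ both form families of depth at least $d$, then the whole family has depth at least $d+1$.
- **(T2)** The subgroups of a direct sum of $m$ groups of prime order have depth at least $m$. Indeed, one may include or omit the $m$ summands independently.
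- **(T3)** A tree for subgroups of a quotient group lifts to a tree for their preimages.

**Lemma 3.3.** *Let $P$ be a finite abelian $p$-group with $p^kP=0$, and let $u\in P\setminus pP$.*

1. *If $z\in pP$ has order $p$, then the subgroups omitting both $u$ and $z$ have depth at least $\ell(P)-k$.*
2. *If $pu\ne0$, then the subgroups omitting $u$ have depth at least $\ell(P)-k+1$.*

**Proof of Lemma 3.3.** Both families contain the zero subgroup, and in both parts $pP\ne0$. We use induction on $\ell(P)$.

Suppose first that $pP$ is cyclic. Then $P\cong Z_{p^a}\oplus Z_p^m$ with $2\le a\le k$, so $m\ge\ell(P)-k$. The subgroup $P_0=\{x:px=0\}$ is a vector space of dimension $m+1$ over $Z_p$. In (2) we have $u\notin P_0$, and (T2) applies to $P_0$. In (1), choose a linear functional on $P_0$ that is nonzero at $z$, and also at $u$ if $u\in P_0$. This is possible because $u\notin\langle z\rangle$. Apply (T2) to its kernel.

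Now suppose that $pP$ is not cyclic, so that it has at least two subgroups of order $p$.

For (1), take $y\in pP$ of order $p$ outside $\langle z\rangle$. The quotients $P/\langle y\rangle$ and $P/\langle y+z\rangle$ have length $\ell(P)-1$, and in each of them the images of $u$ and $z$ satisfy the assumptions of (1). By induction and (T3), each quotient gives a family of depth at least $\ell(P)-k-1$ whose members omit $u$ and $z$. The members of the first family contain $y$. The members of the second contain $y+z$ and omit $z$, so they omit $y$. Apply (T1).

For (2), take $y\in pP$ of order $p$ outside $\langle u\rangle$. The image of $u$ in $P/\langle y\rangle$ satisfies the assumptions of (2). By induction and (T3), the subgroups that omit $u$ and contain $y$ have depth at least $\ell(P)-k$. By (1), so do those that omit both $u$ and $y$. Apply (T1). $\square$

Put $L=(n-1)\alpha+\omega$. We must show that the zero sets of the targets have depth at least $L+1$.

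*Case 1: $N$ is not squarefree.* Write $G=\bigoplus_pG_p$ with $G_p\cong Z_{p^{k_p}}^n$. The subgroups of $G_p$ have a tree of depth $(n-1)k_p+1$. For $k_p=1$ this is (T2). For $k_p\ge2$ it is Lemma 3.3(2), applied to an element $u_p$ of order $p^{k_p}$, and then all leaves omit $u_p$.

Attach these trees one below another, and label each final leaf by the direct sum of the subgroups reached along its path. This gives a tree of depth $L$ for subgroups of $G$. Fix $u=u_p$ for one prime with $k_p\ge2$. All leaves of the tree omit $u$. Translating all its points and leaves by $u$ gives a second tree of depth $L$, whose leaves are cosets containing $u$. By (T1), the zero sets have depth at least $L+1$.

*Case 2: $N$ is squarefree.* Now $L=\ell(G)$, and every subgroup of $G$ is a direct sum of groups of prime order. We show, by downward induction on $t\le L+1$, that the zero sets disjoint from any given $t$-element set $R$ have depth at least $L+1-t$.

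For $t=L+1$, use the empty zero set. For $t\le L$, choose $u\notin R$, which is possible since $|G|\ge2^L>L$. Each element of $R-u$ is nonzero, so it is omitted by a subgroup of prime index. The intersection $A$ of these $t$ subgroups has length at least $L-t$. The cosets $u+A'$, for subgroups $A'\subseteq A$, contain $u$ and miss $R$. They have depth at least $L-t$ by (T2). By induction, the zero sets missing $R\cup\{u\}$ also have depth at least $L-t$. Now (T1) completes the induction, and $t=0$ gives the theorem. $\square$

**Proof of Corollary A.1.** Use (3.1) with $\Pi_0=\{p\}$ for a prime attaining the maximum. Every proposed set $W$ is then a subgroup. $\square$

**Proof of Corollary B.1.** Under the stated condition on $n$, the sum in Theorem A(1) equals $\alpha-\omega$, and the bound meets that of Theorem B. For other $n$, use Theorem A(2). $\square$

## 4 Learning With Additional Membership Queries

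The lower bounds in this section and the next use targets whose zeros form the graph of an unknown linear map. Such targets make membership queries uninformative; see [AGM] for a recent use over $Z_2$. We reveal the map one piece per equivalence query, along a chain of subgroups. A related connection between chains and mistake bounds, for multi-valued classes defined by group actions, appears in [Li].

**Lemma 4.1.** *Let $2\le a\le p_1$ be an integer. Let $g_1,\dots,g_L:Z^\nu\to Z_N$ and $\psi:Z^w\to Z_N$ be linear forms, and let $x_1,\dots,x_L\in X^\nu$. Assume that*

1. *$g_t(x_t)\ne0$, and $g_{t'}(x_t)=0$ whenever $t'>t$;*
2. *$\sum_ic_ig_i(x_t)\in\psi(X^w)$ for all $t$ and all $c_1,\dots,c_L\in\{0,\dots,a-1\}$.*

*If $a^r\ge M+2$ and $n\ge\nu+rw$, then $E_M(N,X^n)\ge L$. This holds even when the target is known to be a disjunction of $r$ modulo functions.*

**Proof.** Ignore any surplus variables. Write an example as $(x,y)$, with $x\in X^\nu$ and $y=(y^1,\dots,y^r)\in(X^w)^r$. Put $\Psi(y)=(\psi(y^1),\dots,\psi(y^r))$ and $A=\{0,\dots,a-1\}^r$. For $e_1,\dots,e_L\in A$, consider the target whose zeros are the solutions of
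$$\Psi(y)=\sum_{t=1}^Lg_t(x)\,e_t\quad\text{in } Z_N^r.\tag{4.1}$$
It is a disjunction of $r$ modulo functions.

The *level* of $(x,y)$ is the largest $t$ with $g_t(x)\ne0$, or 0 if there is none. The value of the target at an example of level $t$ depends only on $e_1,\dots,e_t$. Moreover, for $t\ge1$ and fixed $e_1,\dots,e_{t-1}$, at most one choice of $e_t$ makes that example a zero. This is because the nonzero residue $g_t(x)$ has additive order at least $p_1\ge a$.

The adversary fixes $e_t$ when the $t$-th hypothesis arrives. It answers a membership query by (4.1) if all vectors up to the level of the query have been fixed. Otherwise it answers that the example is not a zero.

Consider the $t$-th hypothesis, where $t\le L$. Each earlier membership query of level $t$ forbids at most one value of $e_t$. By the two assumptions, for every $e\in A$ there is an example $(x_t,y_e)$ of level $t$ that is a zero precisely when $e_t=e$. Different choices of $e_t$ label this collection of examples differently, so the hypothesis is correct on the whole collection for at most one choice. Forbid that choice too.

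Since $|A|\ge M+2$, some value remains. The adversary fixes it as $e_t$ and returns an example $(x_t,y_e)$ on which the hypothesis is wrong. At any time the remaining vectors can be fixed in order, avoiding the values forbidden by membership queries. Hence all answers are consistent with a target, and $L$ hypotheses can be refuted. $\square$

**Theorem 4.1.** *If $X=Z$, or $X=Z_q$ with $q\ge N$, then*
$$E_M(N,X^n)\ge\bigl(n-\lceil\log_{p_1}(M+2)\rceil\bigr)\,\alpha .$$
*If in addition $N=p$ is prime and $1\le M\le p^n$, then*
$$n-\lceil\log_p(M+2)\rceil\;\le\; E_M(p,X^n)\;\le\; n+1-\lfloor\log_pM\rfloor .$$
*For a prime $p$ and $2\le q<p$, we have $E_M(p,Z_q^n)\ge n-\lceil\log_q(M+2)\rceil$.*

**Proof.** For the first bound, take $a=p_1$, $r=\lceil\log_a(M+2)\rceil$, $w=1$, $\psi(y)=y$ and $\nu=n-r$. We may assume that $\nu>0$. List the pairs $(i,j)$ with $i=1,\dots,\nu$ and, for each $i$, with $j=\alpha-1,\dots,0$. To $(i,j)$ assign the point equal to $N_j$ times the $i$-th unit vector, and the form equal to $N/N_{j+1}$ times the $i$-th coordinate. Each form takes the nonzero value $N/p_{j+1}$ at its own point and vanishes at all earlier points. Also $\psi(X)=Z_N$, so Lemma 4.1 applies.

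For the last bound, use the same construction with $a=q$. Now $\alpha=1$, and the sums in the second assumption of Lemma 4.1 lie in $\{0,\dots,q-1\}=\psi(X)$.

For the upper bound, let $r=\lfloor\log_pM\rfloor$. Run Learn-Coset($\emptyset$) until it stops or $H$ has dimension $n-r$. This takes at most $n+1-r$ equivalence queries. The target is constant on each of the $p^r$ cosets of $H$, so one membership query per coset determines it. $\square$

## 5 Counting Functions Over Bounded Domains

Let $\rho=\rho_N$ be the function on $[0,\infty)$ that satisfies
$$\rho(\log N_j)=j+1\qquad(0\le j\le\alpha-1),$$
is linear between these points, and equals $\alpha$ from $\log N_{\alpha-1}$ on. Its successive slopes are $1/\log p_1,\dots,1/\log p_{\alpha-1},0$. Thus $\rho$ is nondecreasing and concave, with $\rho(0)=1$. For example, $\rho_{p^k}(y)=\min\{k,\,1+y/\log p\}$.

Throughout this section let $Y=(q-1)\sqrt n$. We show that $E(N,Z_q^n)$ is asymptotic to $n\rho(\log Y)$. The upper bound follows the volume argument of [HSW], also used in [BGP], while keeping track of the primes involved.

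**Lemma 5.1.** *Over $Z_q^n$, Learn-Coset($\emptyset$) receives at most $n\rho(\log Y)+1$ counterexamples.*

**Proof.** Let $v_1,\dots,v_m\in Z^n$ be the differences between the later counterexamples and $x_0$, not reduced modulo $N$. Each has Euclidean norm at most $Y$. Let $\Lambda_t$ be the lattice generated by $v_1,\dots,v_t$, and let $H_t$ be its image in $G$. The groups $H_t$ increase strictly, so we can choose a prime $\pi_t$ dividing $[H_t:H_{t-1}]$. Then $\pi_1\cdots\pi_m$ divides $N^n$. In particular, $m\le n\alpha$.

At most $n$ steps increase the rank of $\Lambda_t$, and each of them multiplies its volume by at most $Y$. Every other step divides the volume by $[\Lambda_t:\Lambda_{t-1}]$, which is a multiple of $\pi_t$. The volume starts at 1, for the zero lattice. It is always at least 1, since its square is a positive integer. Hence the primes $\pi_t$ of the steps that preserve the rank have product at most $Y^n$.

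If $m\le n$, we are done. Otherwise write $m/n-1=j+\theta\le\alpha-1$, where $j$ is an integer and $0\le\theta<1$. At least $m-n$ steps preserve the rank. The product of the $m-n$ smallest prime factors of $N^n$ is $(N_j\,p_{j+1}^{\theta})^n$. Therefore $\log N_j+\theta\log p_{j+1}\le\log Y$. Applying $\rho$ gives $m/n=j+1+\theta\le\rho(\log Y)$. $\square$

For the lower bound we need the following notion. A *ladder* in a set $D\subseteq Z^\nu$, with *heights* $c_1,\dots,c_m$, is a sequence of integer linear forms $f_1,\dots,f_m$ with this property: for each $i$ and each integer $1\le c\le c_i$, there is a point $x_{i,c}\in D$ such that
$$f_i(x_{i,c})=c,\qquad f_{i'}(x_{i,c})=0\quad\text{for all } i'>i .$$

**Lemma 5.2.** *Suppose that $Z_q^\nu$ has a ladder with heights $N_{j_1},\dots,N_{j_m}$, where every $j_i\le\alpha-1$. Let $B$ be an integer with $\sum_i|f_i(x)|\le B$ on $Z_q^\nu$, and put $w=3\lceil\log_q(B+1)\rceil$. If $2^r\ge M+2$ and $n\ge\nu+rw$, then*
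$$E_M(N,Z_q^n)\ge\sum_i(j_i+1),$$
*even for disjunctions of modulo functions.*

**Proof.** List the pairs $(i,j)$ with $i=1,\dots,m$ and, for each $i$, with $j=j_i,\dots,0$. To $(i,j)$ assign the point $x_{i,N_j}$ and the following form modulo $N$:
$$g_{i,j}=\begin{cases}f_i&\text{if } j=j_i,\\ (N/N_{j+1})f_i&\text{if } j<j_i.\end{cases}$$
Its value at its own point is $N_{j_i}$ or $N/p_{j+1}$, and both are nonzero modulo $N$. A later form $g_{i,j'}$ with $j'<j$ vanishes at this point, because $N_{j'+1}\mid N_j$. The forms with a larger first index vanish there by the definition of a ladder. This verifies the first assumption of Lemma 4.1.

Let $d$ be the largest height. Then $d\le B$, since some $f_i$ takes the value $d$. Each $g_{i,j}$ with $j<j_i$ takes only values that are multiples of $N/d$. Hence, at any point of $Z_q^\nu$, the sum of any subset of the forms is congruent modulo $N$ to
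$$(N/d)z_0+z_1-z_2\qquad\text{for some } z_0,z_1,z_2\in\{0,\dots,B\}.$$
This expression is a linear form $\psi$ in the $w$ base-$q$ digits of $z_0,z_1,z_2$. Apply Lemma 4.1 with $a=2$. $\square$

The coordinate forms give a ladder with heights $q-1$. The next lemma will raise most of the heights to nearly $Y$, on a logarithmic scale. It is the Möbius function construction that Lindström [Lin] introduced for coin weighing.

**Lemma 5.3.** *Index $2^h$ coordinates by the subsets of $[h]=\{1,\dots,h\}$, and put*
$$\mu_S(x)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}x_U .$$
*If $S\ne\emptyset$ and $c$ is an integer with $|c|\le(q-1)2^{|S|-1}$, then there is $x\in Z_q^{2^h}$ with $\mu_S(x)=c$ and $\mu_{S'}(x)=0$ for all $S'\not\subseteq S$.*

**Proof.** The form $\mu_S$ has $2^{|S|-1}$ coefficients of each sign. We can therefore choose $x_U\in Z_q$ for $U\subseteq S$ so that $\mu_S(x)=c$. Extend this choice by $x_U=x_{U\cap S}$. If $i\in S'\setminus S$, then the terms of $\mu_{S'}(x)$ cancel in pairs $U$, $U\cup\{i\}$. $\square$

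Lemma 5.2 requires heights of the form $N_j$. Rounding all heights down to such a value can lose a constant fraction of the bound when the primes are large. We avoid this loss by making some heights smaller and others larger.

**Lemma 5.4.** *Let $p$ be prime, let $0\le u<s$ and $d\ge1$ be integers, and let $R\ge s3^sd\,p^{u/s}$. Then $Z^s\cap[-R,R]^s$ has a ladder of $s$ forms, of which $u$ have height $dp$ and $s-u$ have height $d$. The coefficients of the forms are at most $(sR)^s$ in absolute value.*

**Proof.** We use the maximum norm. Put $P=p^{u/s}$ and $t=\lfloor P/3\rfloor$. There are fewer than $p^u$ nonzero integer vectors of norm at most $t$. This is clear for $t=0$, and otherwise follows from $(2t+1)^s\le P^s$. These vectors are nonzero modulo $p$, because $t<p$.

A uniformly random subspace of $Z_p^s$ of codimension $u$ contains a given nonzero vector with probability at most $p^{-u}$. Some such subspace therefore misses all the vectors above. Its preimage $\Lambda\subseteq Z^s$ contains $pZ^s$, has index $p^u$, and has first minimum $\lambda_1>P/3$.

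Minkowski's second theorem (see [Ca]) states, for the maximum norm, that the successive minima of a full-rank lattice satisfy $\lambda_1\cdots\lambda_s\le\det\Lambda$. Here $\det\Lambda=P^s$. Thus $\Lambda$ contains linearly independent vectors $v_1,\dots,v_s$ of norm at most $3^{s-1}P$.

Let $V_i$ be the real span of $v_1,\dots,v_i$. Choose a basis $b_1,\dots,b_s$ of $Z^s$ whose first $i$ members form a basis of $Z^s\cap V_i$ for each $i$. Let $f_1,\dots,f_s$ be its coordinate forms. Since $pb_i\in\Lambda$, we have $f_i(\Lambda\cap V_i)=\delta_iZ$ with $\delta_i\in\{1,p\}$. The $\delta_i$ are the diagonal entries of a triangular basis of $\Lambda$, so their product is $p^u$. Hence exactly $u$ of them equal $p$. Also $|f_i(v_i)|\ge\delta_i$, because $v_i\notin V_{i-1}$.

Let $1\le c\le d\delta_i$. Write
$$cb_i=\frac{c}{f_i(v_i)}\,v_i+\sum_{j<i}\theta_jv_j,\qquad\text{and put}\qquad x_{i,c}=cb_i-\sum_{j<i}\lfloor\theta_j\rfloor v_j .$$
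Then $x_{i,c}\in Z^s\cap V_i$ and $f_i(x_{i,c})=c$. Its norm is at most $(d+s-1)3^{s-1}P\le R$. So the $f_i$ form a ladder with heights $d\delta_i$.

Finally, replace each $b_i$ by $x_{i,1}$. This change of basis is unitriangular. The new $f_i$ agrees with the old one on $V_i$, so the same points $x_{i,c}$ still serve. The new coefficients are the entries of the inverse of a unimodular matrix with entries bounded by $R$. By the cofactor formula they are bounded by $(sR)^s$. $\square$

**Theorem 5.1.** *For every $\varepsilon>0$ there are $\gamma>0$ and $n_0$ such that, for all $n\ge n_0$, all $q\ge2$, all $N\ge2$ and all $M\le2^{\gamma n/\log n}$,*
$$(1-\varepsilon)\,n\rho_N(\log Y)\;\le\; E_M(N,Z_q^n)\;\le\; n\rho_N(\log Y)+1 .$$
*The upper bound is attained in polynomial time without membership queries, using disjunctions of at most $n$ counting functions as hypotheses. The lower bound holds even for disjunctions of modulo functions.*

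**Proof.** The upper bound is Lemma 5.1. For the lower bound, assume $\varepsilon<1$, and put $\delta=\varepsilon/5$ and $s=\lceil1/\delta\rceil$. Below, "for large $n$" refers to a threshold that depends only on $\varepsilon$.

*Step 1: the parameters.* Choose $h$ with $2^h\le\delta n/s<2^{h+1}$. Take $b=\lfloor(1-\delta)n/(s2^h)\rfloor$ groups of variables, each consisting of $s$ blocks of $2^h$ variables. The number $\nu=bs2^h$ of these variables satisfies
$$(1-2\delta)n\le\nu\le(1-\delta)n .$$
Let $\kappa=\lceil h/2-h^{2/3}\rceil$, and call $S\subseteq[h]$ *large* if $|S|\ge\kappa$. For large $n$ we have $\kappa\ge1$, and by Chebyshev's inequality at least $(1-\delta)2^h$ sets are large.

Put $R=(q-1)2^{\kappa-1}$ and $y=\log(R/(s3^s))$. Then $y=\log(q-1)+(\frac12-o(1))\log n$, where the $o(1)$ term is independent of $q$ and $N$. Thus $y\ge(1-\delta)\log Y\ge0$ for large $n$. Monotonicity and concavity give
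$$\rho(y)\ge(1-\delta)\rho(\log Y).\tag{5.1}$$

*Step 2: a ladder in dimension $s$.* Let $j\le\alpha-1$ be maximal with $\log N_j\le y$. Put $p=p_{j+1}$ and $u=\lfloor s(\rho(y)-j-1)\rfloor$. If $j=\alpha-1$, then $u=0$. Otherwise $\rho(y)-j-1=(y-\log N_j)/\log p<1$. In both cases $0\le u<s$ and $N_jp^{u/s}\le2^y$.

Lemma 5.4 with $d=N_j$ gives a ladder $f_1,\dots,f_s$ in $Z^s\cap[-R,R]^s$ with $u$ heights $N_{j+1}$ and $s-u$ heights $N_j$. None of these heights is $N_\alpha$. Their contribution to the sum in Lemma 5.2 is
$$s(j+1)+u\ge s\rho(y)-1\ge(1-\delta)s\rho(y).\tag{5.2}$$

*Step 3: a ladder in $Z_q^\nu$.* For each group, with blocks $x^1,\dots,x^s$, each large set $S$ and each $i\le s$, take the form
$$f_i\bigl(\mu_S(x^1),\dots,\mu_S(x^s)\bigr).$$
Order these forms first by group, then by $S$ in an order extending inclusion, and then by $i$. We claim that they form a ladder in which each form has the height of the corresponding $f_i$.

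Fix one form and a positive integer $c$ not exceeding that height. Choose an integer point $z\in[-R,R]^s$ with $f_i(z)=c$ and $f_{i'}(z)=0$ for $i'>i$. By Lemma 5.3, we can fill each block $x^l$ of the group so that $\mu_S(x^l)=z_l$ and $\mu_{S'}(x^l)=0$ for all $S'\not\subseteq S$. Set the other groups to zero. The chosen form then has value $c$. Every later form belongs to another group, or has a set $S'\not\subseteq S$, or has the same $S$ and an index $i'>i$. In each case it vanishes, which proves the claim.

*Step 4: the count.* There are at most $n$ forms. On $Z_q^\nu$, each is bounded in absolute value by $s(sR)^sq2^h\le(qn)^{s+1}$. We may therefore take $B=n(qn)^{s+1}$ in Lemma 5.2, which gives
$$w\le3\lceil(s+2)(1+\log n)\rceil .$$
Let $r=\lfloor\delta n/w\rfloor$. Then $\nu+rw\le n$. For a suitable $\gamma>0$ depending only on $\varepsilon$, and for large $n$, we also have $2^r\ge2^{\gamma n/\log n}+2$. Lemma 5.2, together with (5.1) and (5.2), yields
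$$E_M(N,Z_q^n)\ge b\cdot(1-\delta)2^h\cdot(1-\delta)s\rho(y)\ge(1-2\delta)(1-\delta)^3\,n\rho(\log Y).$$
This is at least $(1-\varepsilon)n\rho(\log Y)$. $\square$

**Corollary 5.1.** *Over the Boolean cube, the optimal number of equivalence queries for modulus $2^k$ is $(1+o(1))\,n\min\{k,\,1+\frac12\log n\}$ as $n\to\infty$, uniformly in $k\ge1$. This remains true when $2^{o(n/\log n)}$ membership queries are allowed.*

**Proof.** Take $q=2$ and $N=2^k$ in Theorem 5.1. $\square$

**Corollary 5.2.** *The optimal deterministic mistake bound for learning sublattices of $Z^n$ from examples in $\{-K,\dots,K\}^n$ is $(1+o(1))\,n\log(K\sqrt n)$ as $n\to\infty$, uniformly in the integer $K\ge1$.*

**Proof.** The upper bound $n+n\log(K\sqrt n)$ is from [HSW]. For the lower bound, take $q=K+1$ and $N=2^k$ with $k\ge1+\log(K\sqrt n)$, so that $\rho(\log Y)=1+\log(K\sqrt n)$. The targets in Theorem 5.1 are disjunctions of modulo functions, so their zero sets in $Z^n$ are lattices. The adversary treats the current prediction rule of an on-line learner as a hypothesis, and each counterexample forces a mistake. $\square$

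## 6 Concluding Remarks

The bound $n+1$ of [HC] is the prime case of the formula $(n-1)\alpha+\omega+1$, which gives the exact optimum over $Z_N^n$ and $Z^n$ for every modulus once $n\ge2(\max_pk_p-1)$. Over all domains $Z_q^n$, the function $\rho_N$ gives the asymptotic optimum. In that asymptotic sense, polynomially many membership queries are of no help.

Three questions remain. First, for $n<2(\max_pk_p-1)$ our bounds may differ by as much as $\lfloor\log\tau\rfloor-\omega$, and we do not know the exact value in general. Second, when two or more primes divide $N$ repeatedly, the exactly optimal algorithm uses conjunctions of disjunctions as hypotheses. We do not know whether Corollary A.1 is optimal for learners restricted to single disjunctions. Third, the restriction $M\le2^{\gamma n/\log n}$ in Theorem 5.1 comes from the $O(\log n)$ variables that encode each residue in Lemma 5.2. It would be interesting to know whether it can be relaxed to $M\le2^{\gamma n}$ uniformly in $q$ and $N$.
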